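# Zero-Filled Autoencoder Matrix Completion with Gaussian Factors: Optimal Risk and a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder completes a matrix by replacing the missing entries of each column with zeros and passing the result through a network. We determine how accurate such a network can be. The matrix is a smooth element-wise response, with nonzero mean slope, of a rank-$r$ matrix with Gaussian row factors and spherical column factors. Each column reveals about $k\gg r\gg1$ random entries, with Gaussian noise of fixed variance $\sigma^2$, and a nonvanishing fraction of entries is missing. The network reads its input through one linear layer of width $d$. Its weights and later layers are arbitrary and may depend on the model.

We prove that the Bayes risk $\sigma^2r/k$ is asymptotically attainable if and only if $d\ge(1-o(1))k$, the width needed to copy the input. For $r^\ell\ll d\ll\min(r^{\ell+1},k)$ we find the optimal risk with its exact constant. Under sparse sampling, a neuron-enhanced autoencoder of width $r$ is optimal among networks of any depth and width $o(\min(r^2,k))$. For sparsely sampled low-rank matrices, the optimal risk stays at $(1+\sigma^2)r/k$ up to width $o(\min(r^3,k))$. The main tool is a Fisher information inequality for linear layers that also holds for general latent models.

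## 1 Introduction

Collaborative filtering predicts unknown ratings from a highly incomplete matrix. The classical approach fits a low-rank factorization to the observed entries. Under standard conditions its squared error is proportional to the noise variance (Keshavan et al., 2010; Chen et al., 2019).

Autoencoders are a popular alternative. AutoRec, also called AEMC, fills a column with zeros and predicts its missing entries in one forward pass (Sedhain et al., 2015). Deep generative imputation methods use the same input (Mattei & Frellsen, 2019). Fan et al. (2024) observed that ratings may be nonlinear responses to latent scores. Their neuron-enhanced autoencoder, AEMC-NE, learns a scalar activation shared by all outputs. From upper bounds on the generalization gap, they argued that this activation is a better investment than extra layers, that zero filling is beneficial, and that additional columns help.

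Such bounds leave the training error unquantified, so they do not tell us how well the missing entries can be predicted. Can a deep autoencoder match matrix factorization? Can any architecture improve on AEMC-NE? What does zero filling cost? Answers require lower bounds that hold for every choice of weights and every decoder. Counting bits does not give them, because a neuron with real weights can encode the entire pattern of missing entries when there is no noise.

**Contribution.** We answer these questions for the model of Section 2, which has Gaussian factors, Gaussian noise and a smooth response with nonzero mean slope. For a fixed noise level, the results are as follows.

- We find the optimal risk on each range $r^\ell\ll d\ll\min(r^{\ell+1},k)$ (Theorem 3.1). Under sparse sampling, AEMC-NE attains it on the first range.
- We prove that the Bayes risk has the sharp width threshold $d=k$ (Theorem 3.2). The threshold is the number of observed entries per column, however much smaller the rank is.
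- For any differentiable latent model with Gaussian noise, we bound the Fisher information that passes through a linear layer (Theorem 3.4). Up to a term that scales with its width, the layer cannot separate the randomness of the mask from additive noise.

## 2 Zero-Filled Autoencoders

Let $U\in\mathbb R^{m\times r}$ have independent rows $u_i\sim N(0,I_r)$. Given $U$, the columns of the data matrix are independent copies of
$$x=h(Uz),\qquad z\text{ uniform on the unit sphere of }\mathbb R^r,$$
where $h$ acts element-wise. The zero-filled column has entries
$$\tilde x_i=s_i(x_i+\sigma g_i),\qquad s_i\sim\mathrm{Bernoulli}(p),\quad g_i\sim N(0,1). \tag{1}$$
The variables $U,z,s_i,g_i$ are independent. Write $S=\{i:s_i=1\}$ and $k=pm$. Expectations of scalar functions, such as $\mathbb Eh'$, are over a standard normal argument. Put $\gamma=\mathbb E(h')^2$.

**Assumption 2.1.** The function $h\in C^2(\mathbb R)$ is fixed, $h'$ and $h''$ are bounded, and $\mathbb Eh'\ne0$. We let $r\to\infty$ with $p\le\bar p<1$, $0<\sigma\le\bar\sigma$ and $r=o(\sigma^8k)$, where $\bar p,\bar\sigma$ are constants.

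For fixed $\sigma$, the last condition is just $k/r\to\infty$. Some noise is needed: if $\sigma=0$ and $h(t)=t$, then $r$ observed entries determine a column.

A *network of width $d$* is a map
$$f(\tilde x)=\Phi(W\tilde x),\qquad W\in\mathbb R^{d\times m},\quad \Phi:\mathbb R^d\to\mathbb R^m\text{ measurable}. \tag{2}$$
Both $W$ and $\Phi$ may depend measurably on $U,h,p,\sigma$. This covers all feed-forward networks that see the input only through a first layer of $d$ ordinary neurons, including AEMC and AEMC-NE. The risk on the missing entries and its optimal value are
$$\mathcal R(f)=\frac1{(1-p)m}\,\mathbb E\sum_{i\notin S}\big(f_i(\tilde x)-x_i\big)^2,\qquad \mathcal R_d=\inf_{f\text{ of width }d}\mathcal R(f).$$
Since $\tilde x$ determines $S$ almost surely, $\mathcal R_m$ is the Bayes risk given $U$.

**Relation to training.** Lower bounds on $\mathcal R_d$ apply to a network trained in any way on any number of other columns. They also apply in-sample as the number $n$ of columns tends to infinity, for a fixed architecture with Lipschitz activations and bounded weights. Indeed, the error on the missing entries then converges uniformly in the weights to the risk given $U$. Our upper bounds use $U$ and $h$, so they describe what an architecture can express.

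## 3 Theoretical Guarantee

### 3.1 Missing Completely at Random

Let $v(t)=(1-p)h(t)^2+\sigma^2$, so that $\tilde x_i$ has conditional variance $p\,v(\langle u_i,z\rangle)$. The first term of $v$ comes from the mask. With $b$ ranging over nonzero polynomials, define
$$J_\ell=\max_{\deg b<\ell}\frac{(\mathbb E\,h'b)^2}{\mathbb E\,vb^2},\qquad J_\infty=\mathbb E\frac{(h')^2}{v},\qquad J_*=\frac\gamma{\sigma^2}.$$
Then $0<J_1\le J_2\le\dots\le J_\infty<J_*$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and fix an integer $\ell\ge1$.*

*(a) If $d=o(\sigma^8k)$, then $\mathcal R_d\ge(1-o(1))\,\gamma r/(kJ_\infty)$.*

*(b) If also $d=o(\sigma^4r^{\ell+1})$, then $\mathcal R_d\ge(1-o(1))\,\gamma r/(kJ_\ell)$.*

*(c) If $d\ge r+\binom{r+\ell}{\ell}$, then $\mathcal R_d\le(1+o(1))\,\gamma r/(kJ_\ell)$.*

*(d) If $p\to0$, then the network of width $r$*
$$f(\tilde x)=h\Big(\frac{UU^\top\tilde x}{k\,\mathbb Eh'}\Big) \tag{3}$$
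*has risk at most $(1+o(1))\,\gamma r/(kJ_1)$.*

For fixed $\sigma$, the optimal risk is therefore a staircase:
$$\mathcal R_d\sim\frac{\gamma r}{kJ_\ell}\qquad\text{when }\ r^\ell\ll d\ll\min(r^{\ell+1},k).$$
Every step lies above the Bayes risk. The next theorem locates the width at which the gap closes.

**Theorem 3.2.** *Under Assumption 2.1, $\mathcal R_m\sim\sigma^2r/k$. If moreover $\sigma$ is fixed, then*
$$\mathcal R_d/\mathcal R_m\to1\qquad\text{if and only if}\qquad\liminf d/k\ge1 .$$

At width $(1+\epsilon)k$ a network can already output $\tilde x$ itself with high probability (Appendix B). It then fits the observed entries perfectly and predicts zero elsewhere. Thus the Bayes risk becomes attainable at the same width as copying.

The theorems have three consequences. In A and B, we fix $\sigma$ and let $p\to0$.

**A. The element-wise network is optimal, and a narrow linear output is not.**

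The map (3) is AEMC-NE with a linear main network and output activation $h$. By Theorem 3.1(b,d), no network of width $o(\min(r^2,k))$ has asymptotically smaller risk, whatever its depth. A linear output layer fed by $d'$ neurons does much worse.

**Proposition 3.3.** *Suppose Assumption 2.1 holds and $h$ is not affine. If, given $U$, the outputs of $f$ lie in an affine subspace of dimension $d'=o(\min(r^2,m))$, then $\mathcal R(f)\ge\operatorname{Var}h-(\mathbb Eh')^2-o(1)$. This constant is positive.*

**B. Zero is in general not the best filling value.**

Filling with a constant $c$ is equivalent to replacing $h$ by $h-c$. For $r\le d\ll\min(r^2,k)$, the optimal risk is therefore proportional to $\mathbb E(h-c)^2+\sigma^2$. The mean is the best constant, and zero filling multiplies the optimal risk by
$$1+\frac{(\mathbb Eh)^2}{\operatorname{Var}h+\sigma^2}.$$
The comparison in Fan et al. (2024) favors zero, but it concerns upper bounds at equal training error.

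**C. More columns do not close the gap, but a second pass does.**

The lower bounds hold even when $U$ and $h$ are known. The loss comes from reading $\tilde x$ once through a fixed linear map. Lemma A.5 attains the Bayes risk with two sums of length $r$, where the second uses the mask and the result of the first. For $h(t)=t$ it is enough to supply the mask as an additional input, because $\sum_is_iu_iu_i^\top$ and $U^\top\tilde x$ form a sufficient statistic of dimension $r(r+3)/2$.

### 3.2 Missing with Unequal Probabilities

The cause of the gap does not depend on Gaussian factors or on uniform sampling.

**Theorem 3.4.** *Let $x(\theta)\in\mathbb R^m$ be continuously differentiable in a real parameter, with derivative $\dot x$. Generate $\tilde x$ by (1), with probabilities $p_i\in(0,1)$ that do not depend on $\theta$. For every $W\in\mathbb R^{d\times m}$, the Fisher information $I_W(\theta)$ of $W\tilde x$ satisfies*
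$$\sqrt{I_W(\theta)}\le\bigg(\sum_{i=1}^m\frac{p_i\dot x_i^2}{(1-p_i)x_i^2+\sigma^2}\bigg)^{1/2}+\frac{6\sqrt d}{\sigma^2}\max_i\frac{|x_i\dot x_i|}{1-p_i}. \tag{4}$$
*The factor $\sqrt d/\sigma^2$ is optimal up to an absolute constant as $\sigma\to0$.*

The uncompressed column has information $\sum_ip_i\dot x_i^2/\sigma^2$. In (4), the variance of the mask is added to that of the noise. The theorem applies along every direction of any differentiable generative model, including a deep one.

## 4 Connection with Previous Work

Williams et al. (2018) noted that exact inference in factor analysis needs a different linear encoder for each missing pattern. Yi et al. (2020) showed that zero filling makes network outputs depend on input sparsity. Without a width restriction, imputation followed by regression can be Bayes optimal (Le Morvan et al., 2021). Our results quantify the loss when the first layer is narrow and everything after it is unrestricted. This loss is a form of the amortization gap of Cremer et al. (2018).

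Kögler et al. (2024) proved benefits of output nonlinearities for compressing fully observed sparse data. The preprint arXiv:2612.14268 studies learnable activations for denoising, and includes a lower bound for linear decoders of the same kind as Proposition 3.3. The preprint arXiv:2612.21119 expresses the information lost by mean-pooled features as a projection of the score, and gives conditions for efficiency. Our lower bounds instead concern the exact law of $W\tilde x$, uniformly in $W$ and up to widths proportional to $k$.

Wu & Verdú (2010) identified $k$ linear measurements as the threshold for lossless recovery of sparse analog signals. The sufficiency part of Theorem 3.2 uses this idea. The necessity part shows that equally many are needed for efficient estimation of only $r\ll k$ parameters.

The first term of (4) corresponds to the quasi-likelihood information of Wedderburn (1974). Barnes et al. (2020) bound Fisher information under bit constraints. Polynomial staircases occur for random features (Ghorbani et al., 2021), and Lemma A.3 has the same spectral origin. We also use the van Trees argument (Gill & Levit, 1995), Le Cam's one-step estimator, and a discrete version of the Skorokhod isometry.

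## 5 Examples

Let $h(t)=t$, let $\sigma$ be fixed, and let $p\to0$. By parity, $J_1=J_2$ and $J_3=J_4$. Maximizing over constants and then over $b=b_0+b_2t^2$ gives the first two rows of Table 1. The third follows from $\mathbb E(t^2+\sigma^2)^{-1}\le\sqrt{\pi/2}/\sigma$.

Table 1: Optimal risk for a noisy low-rank matrix.

| Width | Asymptotic value of $k\mathcal R_d/r$ |
|---|---|
| $r\le d\ll\min(r^3,k)$ | $1+\sigma^2$ |
| $r^3\le d\ll\min(r^5,k)$ | $(3+6\sigma^2+\sigma^4)/(5+\sigma^2)$ |
| any $d\ll k$ | at least $\sqrt{2/\pi}\,\sigma$ |
| $d\ge k$ | $\sigma^2$ |

A linear autoencoder attains the first row. The gap can also be polynomially large. If $\sigma=r^{-1/4}$ and $k=r^4$, every network of width $o(r^2)$ has risk at least $(1-o(1))\sqrt r$ times the Bayes risk.

For $h(t)=t+\cos t$, the response in the synthetic experiments of Fan et al. (2024), the first step has height about $2.25+1.43\sigma^2$. Mean filling lowers it to about $1.72+1.43\sigma^2$. The Bayes value is again $\sigma^2$.

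## 6 Conclusion

For Gaussian factors and fixed Gaussian noise, the accuracy of a zero-filled autoencoder is limited by its first layer. Under sparse sampling, the neuron-enhanced architecture is optimal among narrow networks, but the Bayes risk requires enough width to copy the input. We have not determined the risk inside the transitions $d\asymp r^\ell$ and $d/k\to c\in(0,1)$, or whether gradient training finds the optimal networks.

## References

- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.
- C. Cremer, X. Li, D. Duvenaud. Inference suboptimality in variational autoencoders. *ICML*, 2018.
- J. Fan, R. Chen, Z. Zhang, C. Ding. Neuron-enhanced autoencoder matrix completion and collaborative filtering: Theory and practice. *ICLR*, 2024.
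- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- R. Keshavan, A. Montanari, S. Oh. Matrix completion from noisy entries. *JMLR*, 2010.
- K. Kögler, A. Shevchenko, H. Hassani, M. Mondelli. Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth. *ICML*, 2024.
- M. Le Morvan, J. Josse, E. Scornet, G. Varoquaux. What's a good imputation to predict with missing values? *NeurIPS*, 2021.
- P.-A. Mattei, J. Frellsen. MIWAE: Deep generative modelling and imputation of incomplete data sets. *ICML*, 2019.
- D. Pollard. A note on insufficiency and the preservation of Fisher information. arXiv:1107.3797, 2011.
- S. Sedhain, A. Menon, S. Sanner, L. Xie. AutoRec: Autoencoders meet collaborative filtering. *WWW*, 2015.
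- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Wedderburn. Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 1974.
- C. Williams, C. Nash, A. Nazábal. Autoencoders and probabilistic inference with missing data: An exact solution for the factor analysis case. arXiv:1801.03851, 2018.
- Y. Wu, S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.
- J. Yi, J. Lee, K. J. Kim, S. J. Hwang, E. Yang. Why not to use zero imputation? Correcting sparsity bias in training neural networks. *ICLR*, 2020.
- Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268, 2026.
- Neural estimation with Deep Sets: Sample-size transfer and statistical efficiency. arXiv:2612.21119, 2026.

## A Proof for Theorem 3.1

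Constants $c,C>0$ depend only on $h,\ell,\bar p,\bar\sigma$. We first state five lemmas, which are proved in Appendix E.

The first two concern a fixed $x\in\mathbb R^m$, a fixed $W$ with columns $w_i$, and arbitrary sampling probabilities $p_i$. Let $T=W\tilde x$. For $A\subseteq[m]$, let $P^A$ be the orthogonal projection of $\mathbb R^A$ onto the row space of $W_A=(w_i)_{i\in A}$. Its diagonal entries $\tau_i(A)\in[0,1]$ are the leverage scores. Writing $P=P^S$ and $\tau_i=\tau_i(S)$, we have
$$\sum_{i\in S}\tau_i=\operatorname{rank}W_S\le d,\qquad\sum_{j\in S}P_{ij}^2=\tau_i .$$
Put $a_i=x_i/\sigma$, $v_i=(1-p_i)x_i^2+\sigma^2$ and
$$\psi_i=s_i-p_i-(1-p_i)s_ia_ig_i .$$
This is the score of a perturbation that observes entry $i$ more often while shrinking its value, leaving $\mathbb E\tilde x_i$ unchanged. Direct substitution gives
$$v_i\,s_ig_i/\sigma=(\tilde x_i-p_ix_i)-x_i\psi_i. \tag{5}$$

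**Lemma A.1.** *Let $c_i$ be fixed vectors. Let $\phi_i:[0,1]\to[0,1]$ be $\lambda_i$-Lipschitz, and put $\chi_i=\phi_i(\tau_i(S\cup\{i\}))$.*

*(i) We have*
$$\mathbb E\Big\|\sum_ic_i\chi_i\psi_i\Big\|^2\le\mathbb E\sum_{i\in S}\|c_i\|^2\big[(1+a_i^2)\chi_i^2+\lambda_i^2\tau_i\big].$$

*(ii) Suppose $\phi_i$ vanishes on $[\kappa_i,1]$, where $0<\kappa_i<1$. There is a random vector $V$ such that $\mathbb E[\sum_ic_i\chi_i\psi_i+V\mid T]=0$, $\mathbb E[Vg_j\mid S]=0$ for all $j$, and*
$$\mathbb E\|V\|^2\le\mathbb E\sum_{i\in S}\|c_i\|^2\tau_i\,\frac{e^{\kappa_ia_i^2}}{\kappa_i^2\sqrt{1-\kappa_i^2}}.$$

**Lemma A.2.** *With $\lambda_i=2(1+a_i^2)$ and any fixed vectors $c_i$,*
$$\mathbb E\Big\|\mathbb E\Big[\sum_ic_i\psi_i\,\Big|\,T\Big]\Big\|^2\le7\,\mathbb E\sum_{i\in S}\|c_i\|^2\lambda_i^2\tau_i .$$

Now return to the model of Section 2, under Assumption 2.1. Let $\Pi_z=I-zz^\top$, $t_i=\langle u_i,z\rangle$ and $\xi_i=\Pi_zu_i$. Given $z$, the variables $t_i$ and $\xi_i$ are independent. The spherical gradient of the log-likelihood is
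$$\Psi=\sum_{i\in S}h'(t_i)\,\xi_i\,g_i/\sigma .$$
Define $\mathcal I_d=\sup_W\mathbb E\|\mathbb E[\Psi\mid U,z,W\tilde x]\|^2$, where $W$ has $d$ rows and depends on $U$. Always $\mathcal I_d\le\mathbb E\|\Psi\|^2\le krJ_*$.

**Lemma A.3.** *Let $q$ be orthogonal in Gaussian $L^2$ to all polynomials of degree less than $\ell$, with $\mathbb Eq^4\le C$. Let $P$ be an orthogonal projection on $\mathbb R^S$, of rank at most $d$, that depends only on $(U,S)$. Then*
$$\mathbb E\sum_{i,j\in S}P_{ij}\,q(t_i)q(t_j)\langle\xi_i,\xi_j\rangle\le Ckr\sqrt{d/r^{\ell+1}+d/k}.$$

**Lemma A.4.** *If $\mathcal I_d\le(1+o(1))krJ$ and $J$ is bounded away from zero, then $\mathcal R_d\ge(1-o(1))\gamma r/(kJ)$.*

For finite $\ell$, let $b$ be the projection of $h'/v$ onto the polynomials of degree less than $\ell$, for the inner product $\mathbb E[v\,b_1b_2]$. Then
$$q:=h'-vb\ \text{ is orthogonal to these polynomials},\qquad\mathbb Evb^2=\mathbb Eh'b=J_\ell. \tag{6}$$
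The form $\mathbb Eh^2b^2$ is positive definite on this finite-dimensional space. Hence $c\,\mathbb Eb^2\le\mathbb Evb^2\le(\gamma\,\mathbb Eb^2)^{1/2}$. So the coefficients of $b$ are bounded by $C$, and $c\le J_1\le J_\ell\le C$.

We next define two predictors. Let $I_0$ consist of the first $\lceil m(r/k)^{1/3}\rceil$ rows. To predict entry $i$, let $\bar z$ be the unit vector along $(\mathbb Eh')^{-1}\sum_{j\in I_0\setminus\{i\}}\tilde x_ju_j$, or a fixed unit vector if this sum vanishes. With $I_1=[m]\setminus(I_0\cup\{i\})$, output $h(\langle u_i,\hat z\rangle)$, where
$$\hat z=\bar z+\frac1{p|I_1|}\sum_{j\in I_1}Q_j(\langle u_j,\bar z\rangle)\,\Pi_{\bar z}u_j. \tag{7}$$
The two choices of $Q_j$ are
$$Q_j(t)=b(t)\big(\tilde x_j-p\,h(t)\big)/J_\ell, \tag{8}$$
$$Q_j(t)=h'(t)\big(\tilde x_j-s_jh(t)\big)/\gamma. \tag{9}$$

**Lemma A.5.** *These predictors have risk at most $(1+o(1))\gamma r/(kJ)$, with $J=J_\ell$ for (8) and $J=J_*$ for (9). This remains true if $\hat z$ is formed from only $m'\sim m$ fixed rows. If $p\to0$, the same bound holds for (3) with $J=J_1$.*

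*Proof of Theorem 3.1.* For (b), take $b,q$ from (6) and $J=J_\ell$. For (a), take $b=h'/v$, $q=0$ and $J=J_\infty$. By (5), $\Psi=\Psi_1-\Psi_2+\Psi_3$, where
$$\Psi_1=\sum_ib(t_i)\xi_i(\tilde x_i-px_i),\qquad\Psi_2=\sum_ib(t_i)x_i\xi_i\psi_i,\qquad\Psi_3=\sum_{i\in S}q(t_i)\xi_ig_i/\sigma .$$
Fix $W=W(U)$ and write $\bar\Psi_j=\mathbb E[\Psi_j\mid U,z,T]$. First,
$$\mathbb E\|\bar\Psi_1\|^2\le\mathbb E\|\Psi_1\|^2=k(r-1)J.$$

Second, apply Lemma A.2 given $(U,z)$. Put $\omega_i=\|\xi_i\|^2b(t_i)^2x_i^2\lambda_i^2$. In both cases $|b(t_i)x_i|\lambda_i\le C\sigma^{-2}(1+|t_i|)^C$, so $\mathbb E\omega_i^2\le Cr^2\sigma^{-8}$. Since $\sum_{i\in S}\tau_i^2\le d$, Cauchy–Schwarz gives
$$\mathbb E\|\bar\Psi_2\|^2\le7\sqrt{dk\,\mathbb E\omega_1^2}\le Ckr\sqrt{d/(\sigma^8k)}=o(kr).$$

Third, conditioning on $S$ as well can only increase $\mathbb E\|\bar\Psi_3\|^2$. We have $\mathbb E[g_S\mid U,z,S,T]=Pg_S$, and $P$ depends only on $(U,S)$. In case (b), Lemma A.3 therefore gives
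$$\mathbb E\|\bar\Psi_3\|^2\le C\sigma^{-2}kr\sqrt{d/r^{\ell+1}+d/k}=o(kr).$$
In case (a) this term is zero. The triangle inequality yields $\mathcal I_d\le(1+o(1))krJ$, and Lemma A.4 proves (a) and (b).

For (c), let the first layer compute $\sum_{j\in I_0}\tilde x_ju_j$ and the sums $\sum_{j\notin I_0}\tilde x_ju_j^\alpha$, for all monomials $u^\alpha$ of degree at most $\ell$. This takes $r+\binom{r+\ell}\ell$ neurons. A missing row $i$ contributes nothing to these sums. Together with $U$, they therefore determine (7) with the choice (8) whenever $i\notin S$. Lemma A.5 now gives (c) and (d). $\square$

## B Proof for Theorem 3.2

Lemma A.4 with $J=J_*$ and Lemma A.5 with (9) give $\mathcal R_m\sim\sigma^2r/k$. Now fix $\sigma$, and allow constants to depend on it.

*Sufficiency.* Suppose $\liminf d/k\ge1$. Choose $m'\le m$ with $m'\sim m$ and $pm'+k^{2/3}<d$. Let the first $m'$ columns of $W$ form a Vandermonde matrix, so that any $d$ or fewer of them are independent. Let the other columns be zero.

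The set $S'=S\cap[m']$ has size less than $d$, except with probability $e^{-ck^{1/3}}$. Suppose this holds. If $A\subseteq[m']$ has $|A|<d$ and omits some $i\in S'$, then $w_i$ is outside the column span of $W_A$. Since $\tilde x_i$ has a density, $T$ is almost surely outside that span too. Thus $S'$ is the smallest set whose columns span $T$, and $T$ determines $\tilde x_1,\dots,\tilde x_{m'}$.

Apply the predictor (9) to the decoded entries, and clip its $i$th output to the interval $h([-\|u_i\|,\|u_i\|])$. This interval contains $x_i$, so clipping cannot increase the error. The exceptional masks contribute at most $Cre^{-ck^{1/3}}=o(r/k)$. Lemma A.5 gives $\mathcal R_d\le(1+o(1))\sigma^2r/k$. If $d\ge(1+\epsilon)k$, we may take $m'=m$, which proves the remark on copying.

*Necessity.* Suppose $d\le(1-\epsilon)k$ along a subsequence, with $0<\epsilon<1$, and fix $W=W(U)$. Given $(U,z)$, apply Lemma A.1 with
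$$\kappa_i=\kappa=1-\epsilon/2,\qquad\phi_i(\tau)=(\kappa-\tau)_+,\qquad c_i=-h(t_i)h'(t_i)e^{-a_i^2}\xi_i .$$
The vector $Z=\sum_ic_i\chi_i\psi_i+V$ satisfies $\mathbb E[Z\mid U,z,T]=0$. The two moment bounds in that lemma give $\mathbb E\|Z\|^2\le C_\epsilon kr$.

Given $(U,z,S)$, only the part of $Z$ that is linear in $g$ correlates with $\Psi$. Hence
$$\mathbb E\langle Z,\Psi\rangle=\frac{1-p}{\sigma^2}\,\mathbb E\sum_{i\in S}\chi_i\|\xi_i\|^2\beta(t_i),\qquad\beta=(hh')^2e^{-h^2/\sigma^2}.$$
The function $\beta$ is bounded and continuous, and $\mathbb E\beta>0$ because $h$ is not constant.

If $\|u_i\|^2/r\to1$, then $t_i$ converges in law over $z$ to $N(0,1)$. Therefore $r^{-1}\mathbb E_z[\|\xi_i\|^2\beta(t_i)]\ge\frac12\mathbb E\beta$ with probability $1-o(1)$ over $u_i$. The weights $\chi_i\in[0,1]$ do not depend on $z$, and $\sum_{i\in S}\chi_i\ge\kappa|S|-d$. It follows that
$$\mathbb E\langle Z,\Psi\rangle\ge cr\,(\kappa k-d-o(k))\ge c\epsilon kr/4 .$$
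Let $\bar\Psi=\mathbb E[\Psi\mid U,z,T]$. Since $Z$ is orthogonal to $\bar\Psi$,
$$\mathbb E\|\Psi\|^2-\mathbb E\|\bar\Psi\|^2=\mathbb E\|\Psi-\bar\Psi\|^2\ge\frac{(\mathbb E\langle Z,\Psi\rangle)^2}{\mathbb E\|Z\|^2}\ge c_\epsilon kr .$$
These bounds are uniform in $W$, so $\mathcal I_d\le kr(J_*-c_\epsilon)$. By Lemma A.4, $\mathcal R_d/\mathcal R_m$ stays bounded away from $1$ along the subsequence. $\square$

## C Proof for Proposition 3.3

Let $q(t)=h(t)-\mathbb Eh-t\,\mathbb Eh'$. Its Hermite coefficients $q_j$ vanish for $j\le1$, and $\mathbb Eq^2=\operatorname{Var}h-(\mathbb Eh')^2>0$.

Restrict all vectors to the missing rows. Let $P$ project onto the span of the output space, the all-ones vector and the columns of $U$. Its rank is at most $d'+r+2$, and it depends only on $(U,S)$. The squared error is at least $\|q(Uz)\|^2-\|Pq(Uz)\|^2$. The first term has mean $(1-p)m\,\mathbb Eq^2$.

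For the second term, use the kernel $K(u,u')=\mathbb E_z[q(\langle u,z\rangle)q(\langle u',z\rangle)]$ as in Section E.3. We have $\mathbb EK(u,u)^2\le C$, and by (10) below,
$$\mathbb EK(u,u')^2=\mathbb E_{z,z'}\Big(\sum_{j\ge2}q_j^2\langle z,z'\rangle^j\Big)^2\le Cr^{-2}.$$
Thus $\mathbb E\|Pq(Uz)\|^2\le C\sqrt{(d'+r+2)(m^2r^{-2}+m)}=o(m)$. $\square$

## D Proof for Theorem 3.4

The score of a statistic is the conditional expectation of the full score, provided the model is differentiable in quadratic mean (see Pollard, 2011). This holds here, since given $S$ we have a Gaussian location model. By (5), the full score is
$$\sum_i\frac{\dot x_is_ig_i}{\sigma}=\sum_i\frac{\dot x_i}{v_i}(\tilde x_i-p_ix_i)-\sum_i\frac{x_i\dot x_i}{v_i}\psi_i .$$
The first sum has variance $\sum_ip_i\dot x_i^2/v_i$. For the second, use Lemma A.2 with $\lambda_i/v_i\le2/((1-p_i)\sigma^2)$ and $\sum_{i\in S}\tau_i\le d$. Since $2\sqrt7<6$, this proves (4).

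For optimality, take $x_i(\theta)=\theta$ at $\theta=1$, with $p_i=1/2$ and $\sigma\le1$. Split the rows into $d$ groups of size $\lceil2/\sigma^2\rceil$, and let each neuron sum one group. If $N$ entries of the first group are observed, its neuron $T_1$ has law $N(N\theta,N\sigma^2)$. Hence
$$\partial_\theta\,\mathbb E\sin(2\pi T_1)\big|_{\theta=1}=2\pi\,\mathbb E\big[Ne^{-2\pi^2\sigma^2N}\big]\ge c\sigma^{-2},$$
because $\sigma^2N\in[1/2,4]$ with probability bounded below. By the Cramér–Rao inequality and independence, $I_W\ge cd\sigma^{-4}$. The sum in the first term of (4) is only $O(d\sigma^{-2})$. $\square$

## E Proof for Lemmas

Let $H_j$ be the orthonormal Hermite polynomials. For standard normals $t,t'$ with correlation $\rho$,
$$\mathbb EH_j(t)H_{j'}(t')=\mathbf 1\{j=j'\}\rho^j. \tag{10}$$
Mehler's formula states that, for $|\rho|<1$, the density of $N(\rho a,1-\rho^2)$ relative to $N(0,1)$ is $\sum_j\rho^jH_j(a)H_j(\cdot)$. Evaluating at $a$ gives
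$$\sum_j\rho^jH_j(a)^2=(1-\rho^2)^{-1/2}e^{\rho a^2/(1+\rho)}. \tag{11}$$
For independent centered vectors $Y_j$, expanding the fourth power gives
$$\mathbb E\Big\|\sum_jY_j\Big\|^4\le\sum_j\mathbb E\|Y_j\|^4+3\Big(\sum_j\mathbb E\|Y_j\|^2\Big)^2. \tag{12}$$

### E.1 Proof for Lemma A.1

By summing over coordinates, we may take the $c_i$ to be scalars. Note that $\chi_i$ does not depend on $s_i$.

(i) The formula $\tau_i(A)=\sup_y\langle y,w_i\rangle^2/\sum_{j\in A}\langle y,w_j\rangle^2$, with $0/0=0$, shows that leverage decreases as $A$ grows. Hence, for distinct $i,j\in S$,
$$D_{ij}:=\tau_i(S\setminus\{j\})-\tau_i(S)\in[0,1].$$
Taking traces,
$$\sum_{i\in S\setminus\{j\}}D_{ij}=\operatorname{rank}W_{S\setminus\{j\}}-\operatorname{rank}W_S+\tau_j\le\tau_j. \tag{13}$$

The part of $\sum_ic_i\chi_i\psi_i$ that is linear in $g$ has second moment at most $\mathbb E\sum_{i\in S}c_i^2a_i^2\chi_i^2$. It is orthogonal to the remaining part $\sum_ic_i\chi_i(s_i-p_i)$. In the square of the latter, the diagonal terms contribute at most $\mathbb E\sum_{i\in S}c_i^2\chi_i^2$.

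For $i\ne j$, condition on all mask variables other than $s_i,s_j$. Then $\chi_i$ depends only on $s_j$, and $\chi_j$ only on $s_i$. The cross term factors as
$$c_ic_j\,\mathbb E[\chi_i(s_j-p_j)]\;\mathbb E[\chi_j(s_i-p_i)].$$
Its absolute value is at most $p_ip_j|c_ic_j|\lambda_i\lambda_jD_{ij}D_{ji}$, with $D$ evaluated at $s_i=s_j=1$. So the cross terms total at most
$$\mathbb E\sum_{i\ne j\in S}|c_ic_j|\lambda_i\lambda_jD_{ij}D_{ji}\le\mathbb E\sum_{i\ne j\in S}c_j^2\lambda_j^2D_{ij}D_{ji}\le\mathbb E\sum_{j\in S}c_j^2\lambda_j^2\tau_j .$$
The first step is the arithmetic–geometric mean inequality and symmetry. The second is (13).

(ii) Let $F$ be bounded and measurable. Independence of $s_i$ and $\chi_i$ gives
$$\mathbb E[F(T)\chi_i(s_i-p_i)]=(1-p_i)\,\mathbb E\big[s_i\chi_i\big(F(T)-F(T-\tilde x_iw_i)\big)\big]. \tag{14}$$
Condition on a set $S\ni i$ with $\chi_i\ne0$, so that $\tau_i<\kappa_i$. Put $G=Pg_S\sim N(0,P)$. Then $T=W_Sx_S+\sigma W_SG$.

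Deleting entry $i$ has the same effect on $T$ as setting $g_i=-a_i$. This changes the law of $G$ to $N(-a_iPe_i,\,P-Pe_ie_i^\top P)$, where $e_i$ is the $i$th basis vector. If $\tau_i>0$, only the coordinate $\zeta_i=G_i/\sqrt{\tau_i}$ along $Pe_i$ is affected. Its law changes from $N(0,1)$ to $N(-a_i\sqrt{\tau_i},1-\tau_i)$. By Mehler's formula, the likelihood ratio is
$$1-a_iG_i+V_i,\qquad V_i=\sum_{j\ge2}\tau_i^{j/2}H_j(-a_i)H_j(\zeta_i).$$
If $\tau_i=0$, the same holds with $G_i=V_i=0$. Since $\mathbb E[g_i\mid G]=G_i$,
$$\mathbb E[F(T)-F(T-\tilde x_iw_i)\mid S]=\mathbb E[F(T)(a_ig_i-V_i)\mid S].$$
Substituting in (14) yields $\mathbb E[F(T)\chi_i(\psi_i+(1-p_i)s_iV_i)]=0$.

Set $V=\sum_{i\in S}(1-p_i)c_i\chi_iV_i$, omitting terms with $\chi_i=0$. This gives the first property. The second follows from (10), because $V_i$ contains only Hermite degrees at least two.

For the moment bound, put $\beta_{ij}=(1-p_i)c_i\chi_iH_j(-a_i)$. By (10),
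$$\mathbb E[V^2\mid S]=\sum_{j\ge2}\sum_{i,i'\in S}\beta_{ij}\beta_{i'j}(P_{ii'})^j .$$
Use $|P_{ii'}|^j\le P_{ii'}^2(\tau_i\tau_{i'})^{(j-2)/2}$, the arithmetic–geometric mean inequality, and $\sum_{i'}P_{ii'}^2=\tau_i$. The sum is at most
$$\sum_{j\ge2}\sum_{i\in S}\beta_{ij}^2\tau_i^{j-1}\le\sum_{i\in S}c_i^2\tau_i\,\kappa_i^{-2}\sum_{j\ge2}\kappa_i^jH_j(a_i)^2 .$$
Now apply (11). $\square$

### E.2 Proof for Lemma A.2

Let $\Gamma=\mathbb E\sum_{i\in S}\|c_i\|^2\lambda_i^2\tau_i$, and split $1=\min(1,\lambda_i\tau)+(1-\lambda_i\tau)_+$.

For the first cutoff, $(1+a_i^2)\chi_i^2\le\lambda_i^2\tau_i/2$. By Lemma A.1(i), this part has second moment at most $\frac32\Gamma$.

For the second cutoff, use Lemma A.1(ii) with $\kappa_i=1/\lambda_i$. Here $\kappa_i\le\frac12$ and $\kappa_ia_i^2\le\frac12$. The conditional expectation of this part is $-\mathbb E[V\mid T]$, and $\mathbb E\|V\|^2\le2\sqrt{e/3}\,\Gamma\le2\Gamma$.

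Finally, $(\sqrt{3/2}+\sqrt2)^2<7$. $\square$

### E.3 Proof for Lemma A.3

Let $F_z(u)=q(\langle u,z\rangle)\Pi_zu$ and $K(u,u')=\mathbb E_z\langle F_z(u),F_z(u')\rangle$. Since $P$ does not depend on $z$ and $\|P\|_F^2\le d$, the quantity to be bounded is
$$\mathbb E\sum_{i,j\in S}P_{ij}K(u_i,u_j)\le\sqrt d\,\big(k^2\,\mathbb EK(u,u')^2+k\,\mathbb EK(u,u)^2\big)^{1/2}, \tag{15}$$
where $u,u'$ are independent. Jensen's inequality gives $\mathbb EK(u,u)^2\le Cr^2$. Also,
$$\mathbb EK(u,u')^2=\mathbb E_{z,z'}\|M\|_F^2,\qquad M=\mathbb E_uF_z(u)F_{z'}(u)^\top .$$

Write $q=\sum_{j\ge\ell}q_jH_j$ and $\rho=\langle z,z'\rangle$. The spherical gradient of $H_{j+1}(\langle u,z\rangle)$ is $\sqrt{j+1}\,H_j(\langle u,z\rangle)\Pi_zu$. Differentiating (10) in $z$ and $z'$ therefore gives
$$M=\sum_{j\ge\ell}q_j^2\Big[\rho^j\,\Pi_z\Pi_{z'}+j\rho^{j-1}(\Pi_zz')(\Pi_{z'}z)^\top\Big].$$
The rank-one matrix has Frobenius norm $1-\rho^2$. For $j\ge\ell$ we have
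$$j|\rho|^{j-\ell}(1-\rho^2)\le\frac{2j}{j-\ell+1}\le2\ell.$$
Thus $\|M\|_F\le C(\sqrt r\,|\rho|^\ell+|\rho|^{\ell-1})$. Since $\mathbb E\rho^{2j}\le(2j-1)!!\,r^{-j}$, we get $\mathbb EK(u,u')^2\le Cr^{1-\ell}$. Substitution in (15) proves the lemma. $\square$

### E.4 Proof for Lemma A.4

To isolate the missing entries, we reveal a small block of rows to the decoder. Let $f$ have finite risk. Put $L=\lceil\sqrt{mr}\rceil$ and $\eta=(r/m)^{1/4}=o(\sigma^2)$, and fix $I\subseteq[m]$ of size $L$. By the Markov and Chebyshev inequalities, with probability $1-o(1)$,
$$|S\cap I|\le\eta k,\qquad N:=|I\setminus S|\ge(1-\eta)(1-p)L .$$
Condition on such a value of $S\cap I$. Sums below run over $i\in I\setminus S$.

The spherical gradient and Laplacian of $x_i$ are
$$\nabla x_i=h'(t_i)\xi_i,\qquad\Delta x_i=h''(t_i)\|\xi_i\|^2-(r-1)t_ih'(t_i).$$
Hence $\mathbb E\|\nabla x_i\|^2=\gamma(r-1)$ and $\mathbb E(\Delta x_i)^2\le Cr^2$.

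For fixed $U$ and data, let $\mathcal L(z)$ be the likelihood. The divergence of $(f_i-x_i)\mathcal L\,\nabla x_i$ integrates to zero over the sphere. Integrating also over the data and $U$,
$$\mathbb E\big[(f_i-x_i)(\langle\nabla x_i,\Psi\rangle+\Delta x_i)\big]=\gamma(r-1).$$
Here we may replace $\Psi$ by $\bar\Psi=\mathbb E[\Psi\mid U,z,W_{I^c}\tilde x_{I^c},\tilde x_I]$, since the conditioning variables determine $f_i$. Let $\mu$ be the operator norm of $N^{-1}\sum_i\nabla x_i\nabla x_i^\top$. Summing over $i$ and applying Cauchy–Schwarz,
$$N\gamma(r-1)\le\Big(\mathbb E\sum_i(f_i-x_i)^2\Big)^{1/2}\sqrt N\,\Big[\big(\mathbb E\mu\|\bar\Psi\|^2\big)^{1/2}+Cr\Big]. \tag{16}$$

The data in $I$ and $I^c$ are independent given $(U,z)$, and $W_{I^c}\tilde x_{I^c}$ is itself a layer of width $d$. Therefore
$$\mathbb E\|\bar\Psi\|^2\le\mathcal I_d+\eta kr\gamma/\sigma^2\le(1+o(1))krJ .$$
By Jensen's inequality and (12), $(\mathbb E\|\bar\Psi\|^4)^{1/2}\le Ckr/\sigma^2$.

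Given $z$, the vectors $\nabla x_i/\sqrt\gamma$ are independent, centered, isotropic in $z^\perp$ and sub-Gaussian with bounded norm. Their sample covariance is thus within $C\max(\varrho,\varrho^2)$ of the identity with probability at least $1-2e^{-y^2}$, where $\varrho=(\sqrt r+y)/\sqrt N$ (Vershynin, 2018, Theorem 4.6.1). It follows that $(\mathbb E(\mu-\gamma)_+^2)^{1/2}\le C\sqrt{r/N}\le C\eta$. Consequently
$$\mathbb E\mu\|\bar\Psi\|^2\le\gamma\,\mathbb E\|\bar\Psi\|^2+C\eta kr/\sigma^2\le(1+o(1))\gamma krJ .$$
Since $r=o(kJ)$, (16) gives $\mathbb E\sum_i(f_i-x_i)^2\ge(1-o(1))N\gamma r/(kJ)$. The estimates are uniform in $f$ and $I$. Averaging over $S\cap I$ and then over $I$ proves the lemma. $\square$

### E.5 Proof for Lemma A.5

The risk equals $m^{-1}\sum_i\mathbb E[(f_i-x_i)^2\mid s_i=0]$. Fix $i$ and $z$, and condition on $s_i=0$. All three predictors have the form $h(\langle u_i,\hat z\rangle)$ with $\hat z$ independent of $u_i$. Put $\nu=\hat z-z$ and $\alpha=r/(kJ)$. Taylor's theorem gives
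$$f_i-x_i=h'(t_i)\langle u_i,\nu\rangle+O(\langle u_i,\nu\rangle^2).$$
Given $\nu$, the first term has second moment at most $\gamma\|\nu\|^2+C\langle\nu,z\rangle^2$. So it suffices to show
$$\mathbb E\|\nu\|^2\le(1+o(1))\alpha,\qquad\mathbb E\langle\nu,z\rangle^2=o(\alpha),\qquad\mathbb E\|\nu\|^4=o(\alpha). \tag{17}$$

*The network (3).* Gaussian integration by parts gives $\mathbb E\tilde x_ju_j=p(\mathbb Eh')z$. Thus $\hat z=(k\,\mathbb Eh')^{-1}\sum_{j\ne i}\tilde x_ju_j$ has mean $(1-1/m)z$. Its total variance is at most
$$\frac{(r+C)(\mathbb Eh^2+\sigma^2)}{k(\mathbb Eh')^2},$$
which is $(1+o(1))\alpha$ when $p\to0$. Its variance along $z$ is $O(1/k)$, and $\mathbb E\|\nu\|^4=O(r^2/k^2)$ by (12). This proves (17).

*The predictors (7).* The fourth-moment bound just used holds for every $p$. Apply it to the rows in $I_0$, and note that normalizing a vector at most doubles its distance to $z$. Then $\delta=\|\bar z-z\|\le2$ satisfies $\mathbb E\delta^4\le C(r/k)^{4/3}$. Since $1/J\ge\sigma^2/\gamma$ and $r=o(\sigma^8k)$,
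$$\mathbb E\delta^4=o(\alpha),\qquad\mathbb E\delta^2=o(1/J). \tag{18}$$

Condition on $\bar z$, which is independent of the rows in $I_1$, and put $\bar t_j=\langle u_j,\bar z\rangle$. Let $\varphi=b/J_\ell$ for (8) and $\varphi=h'/\gamma$ for (9). In both cases $\mathbb E\varphi h'=1$ and
$$\mathbb E[Q_j(\bar t_j)\mid u_j]=p\,\varphi(\bar t_j)\big(h(t_j)-h(\bar t_j)\big).$$
Integrating by parts in $\Pi_{\bar z}u_j$, which is independent of $\bar t_j$, gives
$$\mathbb E[Q_j(\bar t_j)\Pi_{\bar z}u_j]=p\,\mathbb E[\varphi(\bar t_j)h'(t_j)]\,\Pi_{\bar z}z=p(1+O(\delta))\,\Pi_{\bar z}z .$$
Moreover $\|\Pi_{\bar z}z\|\le\delta$ and $\bar z+\Pi_{\bar z}z-z=\frac12\delta^2\bar z$. So the conditional bias of $\hat z$ is $O(\delta^2)$.

In both cases $\mathbb EQ_j(t_j)^2=p/J$, and
$$|Q_j(t_j)|\le(s_j+p)J^{-1/2}B_j,\qquad|Q_j(\bar t_j)-Q_j(t_j)|\le(s_j+p)\,\delta B_j .$$
Here $B_j=C(1+|t_j|+|g_j|+|\bar t_j-t_j|/\delta)^C$, with $0/0=0$. It is independent of $s_j$ and has bounded moments of each fixed order.

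Using $\|u_j\|^2=\|\xi_j\|^2+t_j^2$ and $p|I_1|\sim k$, the conditional total variance of $\hat z$ is at most
$$(1+o(1))\,\frac rk\,(J^{-1/2}+C\delta)^2 .$$
Its conditional variance along $z$ is at most $C(J^{-1}+\delta^2)/k$. By (12), its centered fourth moment is at most $C(r/k)^2(J^{-1}+\delta^2)^2$. Adding the bias and averaging with (18) proves (17).

Using $m'\sim m$ rows only replaces $k$ by $pm'\sim k$. $\square$
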